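# A SHORT PROOF OF THE CRITICAL POPULATION SIZE THEOREM FOR A MUTATION–SELECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rigal and Truffet (2007) studied a genetic algorithm on binary strings in which offspring arise by one-bit mutations, and the next generation is sampled from parents and offspring with weights equal to a power of the fitness. They showed that, above a critical population size, every minimizer of the virtual energy consists of global maxima of the fitness function. We prove this theorem directly from the definitions, using one modification of a spanning tree and one explicit path. No attractors, invariant measures, or outside results are needed. The proof also removes from the bound on the critical size a factor equal to the number of stable attractors. The case of a single individual is recovered as well. As in the original paper, a theorem of Trouvé then gives convergence in probability to the global maxima, for these population sizes, when the selection pressure tends to infinity slowly enough.

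*Keywords:* Genetic algorithm; virtual energy; critical population size; stochastic optimization

2020 Mathematics Subject Classification: Primary 60J10; Secondary 60F10; 92D15

## 1. Introduction

Consider the problem of finding the global maxima of a fitness function $f:E\to[1,\infty)$, where $E=\{0,1\}^L$. A mutation–selection algorithm maintains a population of $\mu$ points of $E$, modifies them at random, and resamples them with a bias towards high fitness. If the bias grows slowly, the algorithm resembles simulated annealing. Its law concentrates on the set $\mathcal W^*$ of populations that minimize a *virtual energy* $\mathcal W$, defined through the spanning trees of Freidlin and Wentzell [6]. The question is whether $\mathcal W^*$ lies in the set $\mathcal K^*$ of populations made up of global maxima.

The following works are the closest to ours.

- Cerf [2], [3] established critical population sizes, with explicit bounds, for genetic algorithms with vanishing mutations. The underlying principle is his: a single explorer can lead a population to a better point, at a cost bounded in $\mu$, whereas a descent has a cost proportional to $\mu$. Related algorithms were analyzed with large deviation methods by Albuquerque and Mazza [1] and François [5].

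- Rigal and Truffet [7] introduced the algorithm considered here, in which the mutation probability is fixed and parents compete with their offspring. Their main result [7, Theorem 2] is that $\mathcal W^*\subseteq\mathcal K^*$ for all sufficiently large $\mu$. They classify the attractors of a limiting process, replace one-step costs by optimal path costs, and confine $\mathcal W^*$ to the stable attractors by means of invariant measures and results from [6]. They then estimate the costs of whole spanning trees. We know of no other proof of their theorem.

- In evolutionary game theory, minimizers of a virtual energy are commonly identified by cutting and rejoining trees, as in Young [10]. Ellison's radius–coradius theorem [4] locates them by comparing the cost of reaching a set with the cost of leaving its basin of attraction.

In this paper we prove the theorem of Rigal and Truffet without any of their preliminary reductions. Into an optimal tree we insert a path that climbs above a given fitness level, and we delete one arrow that falls back across that level. The deletion saves an amount proportional to $\mu$, while the cost of the insertion is bounded in $\mu$. We never estimate the cost of a whole tree, and the only lower bound on costs that we need concerns a single transition.

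The ingredients have precedents. Lemma 1 is a one-step version of Ellison's comparison, which we prove in full. The path in Lemma 2 is a variant of the explorer path of [2] and [7, Appendix B]. The induction on fitness values is in the spirit of the fitness-level method [9]. Our contribution is to show that these two short lemmas give the whole theorem, with a better threshold than that of [7].

Sections 2 and 3 set out the model. Section 4 defines the virtual energy and gives the tree lemma. The main theorem is proved in Section 5, and Section 6 treats the case $\mu=1$. Theorems 1–3 are numbered as their counterparts in [7].

## 2. Individuals and populations

The elements of $E$ are called *individuals*. Two individuals are *neighbors* if they differ in exactly one bit. A *walk* is a sequence $e_0,\dots,e_n$ in which consecutive individuals are neighbors. Put

$$F(e)=\ln\frac{f(e)}{\min_E f}\ge 0,\qquad M=\max_E F.$$

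A *population* is a vector $x\in E^\mu$. We write

$$[x]=\{x_1,\dots,x_\mu\},\qquad h(x)=\max_i F(x_i),\qquad \mathcal K^*=\{x: F(x_i)=M\text{ for all }i\}.$$

If $f$ is constant then $\mathcal K^*=E^\mu$ and there is nothing to prove, so we assume throughout that $M>0$.

**Definition 1.** An individual $e$ with $F(e)<M$ is a *trap* if there is no walk $e=e_0,\dots,e_n$ with

$$F(e_0)=\dots=F(e_{n-1})<F(e_n).$$

Let $\theta$ be the largest value of $F$ at a trap, with $\theta=0$ if there are no traps.

Thus $0\le\theta<M$. The traps are the non-global local maxima in the sense of [7].

## 3. The mutation–selection process

The algorithm of [7] has a mutation probability $p_{\mathrm m}\in(0,1]$ and a selection pressure $\ell>0$. A transition from a population $x$ has two stages, and its kernel is denoted by $P_\ell$.

### 3.1. The mutation stage

Independently for each $i$, with probability $p_{\mathrm m}$ the parent $x_i$ produces one offspring, chosen uniformly among its neighbors. Otherwise it produces none. We call $Z\subseteq E$ a *pool* of $x$ if, with positive probability, $Z$ is the set of all parents and offspring. Clearly:

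**(P1)** every pool of $x$ contains $[x]$;

**(P2)** every neighbor of a member of $x$ lies in some pool of $x$.

### 3.2. The selection stage

The next population consists of $\mu$ independent draws from the list of parents and offspring. Each occurrence of an individual $e$ in this list has weight $f(e)^\ell$.

### 3.3. The communication cost

The cost of an *arrow* $x\to y$ between populations is, as in [7],

$$V^*(x,y)=\min\Big\{\sum_{i=1}^{\mu}\big(\max_Z F-F(y_i)\big): Z\text{ is a pool of }x,\ [y]\subseteq Z\Big\},\tag{1}$$

where $\min\varnothing=\infty$. Costs are nonnegative, and (P1) gives

$$V^*(x,y)\ \ge\ \sum_{i=1}^{\mu}\big(h(x)-F(y_i)\big)\ \ge\ \mu\big(h(x)-h(y)\big).\tag{2}$$

A *path* is a finite sequence of consecutive arrows. The cost of a path, or of a set of arrows, is the sum of the costs of its arrows. By (P1) and (P2), changing one bit of one member has finite cost. Hence any two populations are joined by a path of finite cost.

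To see where (1) comes from, fix the offspring and let $Z$ be the resulting pool. One draw yields $e\in Z$ with a probability that is within a factor $2\mu$ of $\exp(-\ell(\max_ZF-F(e)))$. Multiplying over the draws and averaging over the offspring, we find a constant $\kappa$, independent of $\ell$, such that

$$\kappa^{-1}\exp(-\ell V^*(x,y))\le P_\ell(x,y)\le\kappa\exp(-\ell V^*(x,y)).\tag{3}$$

## 4. The virtual energy

**Definition 2.** ([6], [8].) A *$y$-graph* is a set of arrows, one out of each population other than $y$ and none out of $y$, such that following the arrows from any population leads to $y$. The *virtual energy* $\mathcal W(y)$ is the least cost of a $y$-graph. We denote the minimum of $\mathcal W$ by $\mathcal W_{\min}$ and its set of minimizers by $\mathcal W^*$.

Since every population can reach $y$ at finite cost, $\mathcal W(y)$ is finite.

This connectivity and (3) are the hypotheses of the following result of Trouvé. It explains the interest of $\mathcal W^*$, but is not used in the proofs of Theorems 2 and 3.

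**Theorem 1.** ([8, Theorem 2.22].) *There is a finite constant $H_1$ with the following property. Suppose that $\ell(n)$ increases to infinity and that $\sum_n\exp(-H_1\ell(n))=\infty$. Then, from any initial population, the chain $(X_n)$ with kernels $P_{\ell(n)}$ satisfies $\mathrm P(X_n\in\mathcal W^*)\to1$.*

The next lemma is the only property of $\mathcal W$ needed for the main theorem.

**Lemma 1.** *Let $A\subseteq E^\mu$, let $y\notin A$, and let $p$ be a path from $y$ to a population in $A$. Then there exist $a\in A$ and $b\notin A$ such that*

$$\mathcal W(y)\ \ge\ \mathcal W(a)+V^*(a,b)-V^*(p).$$

*Proof.* As costs are nonnegative, we may assume that $p$ visits no population twice and meets $A$ only at its endpoint $z$. Let $G$ be a $y$-graph of least cost. Its arrows lead from $z\in A$ to $y\notin A$. Let $a\to b$ be the first arrow on this route that leaves $A$.

Delete $a\to b$ from $G$. Give each population of $p$ other than $z$ its outgoing arrow in $p$, discarding its old arrow if it had one. Every population except $a$ now has exactly one outgoing arrow, and $a$ has none.

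From any population, the new arrows follow $G$ until they reach $a$ or $p$, which must happen because $y$ lies on $p$. From $p$ they lead to $z$. From $z$ they lead to $a$, since that route lies in $A$ and is unchanged. We have therefore built an $a$-graph, and its cost is at most $\mathcal W(y)-V^*(a,b)+V^*(p)$. ∎

## 5. Concentration on the global maxima of $f$

We apply Lemma 1 to the set of populations above a fitness level $t$.

**Lemma 2.** *Let $h(y)\le t$. Let $e_0,\dots,e_n$ be a walk with $e_0\in[y]$, $F(e_k)\le t$ for $k<n$, and $F(e_n)>t$. Then there is a population $a$ with $h(a)>t$ and*

$$\mathcal W(y)\ \ge\ \mathcal W(a)+\mu\big(h(a)-t\big)-\sum_{k=1}^{n-1}\big(t-F(e_k)\big).\tag{4}$$

*Proof.* We build a path from $y^0=y$ to $A=\{x:h(x)>t\}$. Suppose that we have reached a population $y^{k-1}$ containing $e_{k-1}$. By (P2), it has a pool containing $e_k$. Let $g$ be a fittest individual of that pool.

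- If $F(g)>t$, move to $(g,\dots,g)\in A$ and stop. By (1), this arrow costs $0$.
- Otherwise, move to $y^k=(e_k,g,\dots,g)$. By (1), this arrow costs at most $F(g)-F(e_k)\le t-F(e_k)$.

The construction stops at $k=n$ at the latest, so the cost of the path is at most the sum in (4). Lemma 1 now gives populations $a$ and $b$ with $h(a)>t\ge h(b)$. By (2), $V^*(a,b)\ge\mu(h(a)-t)$, and (4) follows. ∎

**Theorem 2.** *Let*

$$\mu^*=\left\lfloor\frac{(L-1)\,\theta}{M-\theta}\right\rfloor+1.$$

*If $\mu\ge\mu^*$ then $\mathcal W^*\subseteq\mathcal K^*$.*

*Proof.* We first show that

$$\mathcal W(y)\ \ge\ \mathcal W_{\min}+\mu\big(M-h(y)\big)\qquad\text{whenever }h(y)>\theta.\tag{5}$$

We use downward induction on the finitely many values of $h$. The claim is trivial if $h(y)=M$. If $\theta<h(y)<M$, then a fittest member of $y$ is not a trap. Lemma 2 therefore applies with $t=h(y)$ and a walk for which the sum in (4) vanishes. Applying the induction hypothesis to $a$ in (4) gives (5).

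Now let $y\notin\mathcal K^*$. We must show that $\mathcal W(y)>\mathcal W_{\min}$.

*Case 1: $\theta<h(y)<M$.* This is immediate from (5).

*Case 2: $h(y)\le\theta$.* Take a walk of at most $L$ steps from a member of $y$ to a global maximum, and stop it when $F$ first exceeds $\theta$. Lemma 2 with $t=\theta$, followed by (5) for $a$, gives

$$\mathcal W(y)\ \ge\ \mathcal W(a)+\mu\big(h(a)-\theta\big)-(L-1)\theta\ \ge\ \mathcal W_{\min}+\mu(M-\theta)-(L-1)\theta.$$

The right-hand side exceeds $\mathcal W_{\min}$ because $\mu\ge\mu^*$.

*Case 3: $h(y)=M$.* Let $g\in[y]$ be a global maximum. The arrow $y\to(g,\dots,g)$ enters $\mathcal K^*$ at cost $0$. By Lemma 1, $\mathcal W(y)\ge\mathcal W(a)+V^*(a,b)$ for some $a\in\mathcal K^*$ and $b\notin\mathcal K^*$. The first inequality in (2) shows that $V^*(a,b)>0$. ∎

Consequently, if $\mu\ge\mu^*$ and $\ell(n)$ satisfies the conditions of Theorem 1, then $\mathrm P(X_n\in\mathcal K^*)\to1$ from every initial population.

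Theorem 2 also contains the explicit estimate of [7, Section 6]. When traps exist, the critical size is bounded there by

$$\frac{\tau L\ln(\max_E f)}{M-\theta},$$

where $\tau$ is the number of stable attractors of the limiting process. Since $M\le\ln(\max_E f)$ and $\mu^*\le LM/(M-\theta)$, our threshold is smaller by a factor of at least $\tau$. When there are no traps, $\mu^*=1$.

## 6. The case of a single individual

For completeness we recover the second result of [7]. The argument is their path reversal, shortened by a telescoping sum.

**Theorem 3.** *If $\mu=1$ then $\mathcal W+F$ is constant on $E$. In particular, $\mathcal W^*=\mathcal K^*$.*

*Proof.* An arrow between distinct individuals $e$ and $e'$ has finite cost only if they are neighbors. In that case $V^*(e,e')=\max(F(e),F(e'))-F(e')$, so

$$V^*(e',e)-V^*(e,e')=F(e')-F(e).$$

Take a $y$-graph of least cost and reverse the arrows on its route from $x$ to $y$. The result is an $x$-graph, and the changes in cost add up to $F(y)-F(x)$. Hence $\mathcal W(x)+F(x)\le\mathcal W(y)+F(y)$. Exchanging $x$ and $y$ gives equality. ∎

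## 7. Conclusion

The proof of Theorem 2 uses only the cost (1), properties (P1) and (P2), and the fact that any two individuals are joined by a walk of at most $L$ steps. It therefore holds unchanged for mutation along the edges of any finite connected graph, with $L$ replaced by the diameter. We do not claim that $\mu^*$ is the smallest valid threshold for a given $f$. The problem of determining that value, raised in [7], is not settled here.
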